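\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Vman}{V^{\mathrm{man}}}
\newcommand{\Vloc}{V^{\mathrm{loc}}}
\newcommand{\Vmdp}{V^{\mathrm{mdp}}}
\allowdisplaybreaks

\title{The Worst-Case Price of Decentralization in Observable Teams with Conditionally Independent Sensors and Delayed Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a centralized manager's value a team can retain when its members share information with a delay. The model is finite and known, rewards lie in $[0,1]$, and the $N\ge2$ members have conditionally independent sensors, the $i$-th of which is $\gamma_i$-observable. We show that the worst-case fraction retained per step is $\Theta(\gamma_{\min}\prod_i\gamma_i)$, with universal constants, for every delay of at least one step. Thus arbitrary observable sensors are worse than erasure sensors by a single factor of order $\gamma_{\min}$, however large the team. If every member has $A$ actions and observability $\gamma$, the fraction is $(\gamma+(1-\gamma)/A)^N$ up to a factor $O(N/\gamma)$. Over horizon $H\ge2$, the worst-case additive loss is $\Theta(\min\{H,H^2\sum_i(1-\gamma_i)\})$. The guarantees are achieved without memory or communication and do not depend on the number of states. The matching examples have rank-two dynamics and a joint observation that reveals the state. Consequently, a recently proposed equivalence between members and manager does not hold under these assumptions, and our bounds quantify what can replace it.
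\end{abstract}

\section{Introduction}
In a team, several members pursue one objective while holding different information \cite{radner}. Delayed sharing, in which observations and actions become common after $n$ steps, is a standard model of communication in such systems \cite{witsenhausen,nayyar}. A manager who sees all observations immediately does at least as well as the team, and the manager's value is widely used as an upper bound in decentralized planning \cite{oliehoek}. It is therefore useful to know which properties of the sensors keep the team close to the manager.

One candidate is $\gamma$-observability, which requires distinct state distributions to produce proportionally distinct observation distributions. It permits quasi-polynomial planning for a single agent \cite{golowich}, and for teams with suitable information sharing when the benchmark is itself decentralized \cite{liu}. Ren, Parisini, and Malikopoulos \cite{ren} assume that \emph{each member's} sensor is observable, that the sensors are conditionally independent, and that the dynamics have low rank. Building on \cite{malikopoulos}, they assert that locally computed policies are the components of the manager's optimal policy \cite[Theorem~1]{ren}. They then bound the loss relative to the centralized optimum by $\epsilon$ plus a term that depends on the delay \cite[Theorem~2]{ren}.

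In this paper, we determine the best guarantee of this kind that these assumptions support. Suppose that all $N$ sensors have the same constant $\gamma$. Erasure sensors, which show the state with probability $\gamma$ and nothing otherwise, suggest that a fraction $\gamma^N$ of the value survives each step. For general sensors, the closest earlier result is a theorem of Dor on the geometry of $L_1$ \cite{dor}. In the language of sensors, it says that if $\|Ov\|_1\ge\gamma\|v\|_1$ for every vector $v$, then one observer can name the state with probability at least $\gamma^2$. Applying it to each member separately yields at best $\gamma^{2N}$. We show that the correct order is $\gamma^{N+1}$. The quadratic loss in Dor's theorem is unavoidable, but by correlating their guesses the members can arrange to incur it only once.

Having several isolated parties all guess a hidden variable is known as local simultaneous state discrimination \cite{majenz,escola}. Majenz et al.\ showed that individually optimal guesses need not be jointly optimal, and that finding an optimal strategy is NP-hard for three parties. We are not aware of an earlier sharp bound for this problem in terms of observability. Our guessing rule uses the exponential-clock coupling from correlated sampling \cite{broder,angel}. Losses from decentralization have also been quantified recently for inference over networks \cite{carpentiero}, allocation \cite{essaidi}, and quadratic teams \cite{moeller}. Those results concern specific payoffs, whereas ours cover arbitrary finite dynamics and rewards in $[0,1]$.

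For finite teams with individually observable, conditionally independent sensors, our contributions are the following.
\begin{itemize}
\item We construct rules by which all members simultaneously play the action intended for the true state with probability at least $\gamma_{\min}\prod_i\gamma_i/320$ (Theorem~\ref{thm:decode}). The main new tool is an inequality for products of monotone functions whose constant does not depend on the number of factors.
\item We determine the worst-case ratio between team and manager up to a universal constant per step. For fixed action sets, we determine its exact exponential rate in the team size (Theorem~\ref{thm:ratio}).
\item We determine the worst-case additive loss within a factor of $12$ (Theorem~\ref{thm:gap}). This limits every learning guarantee stated against the centralized optimum, even with rank two, binary actions, and delay one.
\end{itemize}

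Section~II states the problem, and Section~III describes the policies. Section~IV contains the analysis. Section~V works through two examples, and Section~VI concludes. The hard instances are constructed in the Appendix.

\section{Preliminaries}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The set of distributions on a finite set $\calX$ is $\Delta(\calX)$. A kernel $Q$ acts on $v\in\mathbb R^{\calX}$ by $(Qv)(y)=\sum_xQ(y\mid x)v(x)$. We often use $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$, and $\prod_i(1+x_i)\ge1+\sum_ix_i$ for $x_i\ge0$.

\subsection{Problem Formulation}
A team has $N$ members, a horizon $H$, a finite state space $\calS$, and finite observation and action sets. Member $i$ has action set $\calA^i$ of size $A_i$, and $\calA=\prod_i\calA^i$. The state $s_1$ is drawn from a given distribution. At step $h\in[H]$, the joint observation $o_h=(o_h^1,\dots,o_h^N)$ is drawn from $O(\cdot\mid s_h)$, and the team earns $r_h(o_h)\in[0,1]$. The members then choose $a_h\in\calA$, and $s_{h+1}\sim P(\cdot\mid s_h,a_h)$.

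We compare the optimal expected total reward under four information structures.
\begin{itemize}
\item For $\Vloc$, the action $a_h^i$ is a deterministic function of $h$ and $o_h^i$.
\item For $V^{(n)}$, with delay $n\ge1$, member $i$ knows the common information $(o_{1:h-n},a_{1:h-n})$ and its own history $(o^i_{1:h},a^i_{1:h-1})$.
\item For $\Vman$, a manager chooses $a_h$ knowing $(o_{1:h},a_{1:h-1})$.
\item For $\Vmdp$, the manager also knows $s_{1:h}$.
\end{itemize}
Then $\Vloc\le V^{(n)}\le\Vman\le\Vmdp$. Random seeds independent of the system, shared or private, do not increase any of these values, because a seeded policy is a mixture of deterministic ones. The value $\Vmdp$ is that of the Markov decision process (MDP) with rewards $\bar r_h(s)=\E[r_h(o_h)\mid s_h=s]$.

\subsection{Observability and Low-Rank Structure}
Fix $\gamma_1,\dots,\gamma_N\in(0,1]$, and let $O^i$ be the observation kernel of member $i$.

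\begin{assumption}\label{ass:obs}
For all $i\in[N]$ and $b,b'\in\Delta(\calS)$, $\|O^ib-O^ib'\|_1\ge\gamma_i\|b-b'\|_1$.
\end{assumption}
\begin{assumption}\label{ass:ind}
The sensors are conditionally independent: $O(o\mid s)=\prod_iO^i(o^i\mid s)$.
\end{assumption}

These are Assumptions~1 and~3 of \cite{ren}. They imply its Assumption~2, observability of the joint sensor. Its realizability assumption holds trivially when the model is known. Our hard instances have two further properties.

\begin{definition}
A team has \emph{rank} $d$ if $P(s'\mid s,a)=\omega(s')^\top\psi(s,a)$ for maps $\omega,\psi$ into $\mathbb R^d$. It is \emph{jointly revealing} if the joint observation determines the state, so that the joint sensor is $1$-observable.
\end{definition}

For given $H$ and $n$, let $R(\boldsymbol\gamma)$ be the infimum of $V^{(n)}/\Vman$ over teams with $\Vman>0$ that satisfy Assumptions~\ref{ass:obs} and~\ref{ass:ind}. Let $R(\boldsymbol\gamma,\boldsymbol A)$ be the same infimum with $A_1,\dots,A_N$ prescribed. Only $H-1$ decisions affect the reward, so we call $R^{1/(H-1)}$ the fraction retained per step. The bounds involve
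\[
\Gamma=\gamma_{\min}\prod_{i}\gamma_i,\qquad
D=\sum_{i}(1-\gamma_i),\qquad
\beta_i=\gamma_i+\frac{1-\gamma_i}{A_i},\qquad
B=\prod_{i}\beta_i,
\]
where $\gamma_{\min}=\min_i\gamma_i$. We also write $\beta_{\min}=\min_i\beta_i$.

\section{Algorithm Design}
Each member estimates the state from its current observation and plays its own component of a centralized plan at that estimate. A shared seed makes the estimates tend to be correct at the same time.

\paragraph*{Step 1: Local weights}
Member $i$ finds $\eta^i\in\Delta(\calS)$ and numbers $u_s^i(o)\ge0$ such that
\begin{equation}\label{eq:weights}
\sum_su_s^i(o)^2\le1\quad\text{for all }o,\qquad
\sum_oO^i(o\mid s)\,u_s^i(o)\ge\gamma_i-(1-\gamma_i)\eta^i(s)\quad\text{for all }s.
\end{equation}
This is a second-order cone feasibility problem involving only the member's own sensor. Lemma~\ref{lem:weights} shows that it has a solution. By increasing some weights, we may assume that $\sum_su_s^i(o)^2=1$ for every $o$.

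\paragraph*{Step 2: Common plan}
The members fix an optimal deterministic policy $f_h:\calS\to\calA$, $h\in[H]$, for the MDP.

\paragraph*{Step 3: Decentralized execution}
At step $h$, write $f=(f^1,\dots,f^N)$ for $f_h$ and $o^i$ for $o^i_h$. With a fresh seed, the team applies one of two rules.
\begin{itemize}
\item \emph{Race rule.} The seed contains independent rate-one exponential variables $(E_t)_{t\in\calS}$. Member $i$ plays $f^i(t)$ for the state $t$ that maximizes $u_t^i(o^i)^2/E_t$.
\item \emph{Threshold rule.} Let $\varepsilon=1/(16(1+D))$. The seed contains independent uniform variables $(X_t)_{t\in\calS}$ on $[0,1]$. Member $i$ forms the set $C^i=\{t:X_t<\varepsilon u_t^i(o^i)^2\}$. If $C^i=\{t\}$, it plays $f^i(t)$. Otherwise it plays an independent uniform action.
\end{itemize}

The weights may be poor at the few states on which the distributions $\eta^i$ concentrate. To cover these states, put $c_i=\gamma_i$ for the race rule and $c_i=\beta_i$ for the threshold rule, and define
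\begin{equation}\label{eq:heavy}
\zeta_i(s)=\Big(\frac1{c_i}-1\Big)\eta^i(s),\qquad
\mathcal T=\Big\{s:\sum_i\zeta_i(s)>\frac14\Big\}.
\end{equation}
A rule \emph{with override} is modified as follows when $\mathcal T\ne\emptyset$. With probability $1/80$, the seed selects a uniform $t\in\mathcal T$, and the team plays $f(t)$ regardless of the observations. Otherwise the rule is applied unchanged. The benefit of sometimes ignoring the observations already appears in \cite[Example~1]{majenz}.

\section{Performance Analysis}
\subsection{Technical Lemmas}
The first lemma adapts the random-sign and separation argument behind Dor's theorem \cite{dor}. Assumption~\ref{ass:obs} controls only vectors whose entries sum to zero. Passing to arbitrary vectors would cost a constant factor for every member, and we avoid this cost by pairing the signs.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{ass:obs}, the system \eqref{eq:weights} is feasible for every $i$.
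\end{lemma}
\begin{proof}
We omit the index $i$. We first show that every $v\in\mathbb R^{\calS}$ satisfies
\begin{equation}\label{eq:signed}
\|Ov\|_1\ge\gamma\|v\|_1-(1-\gamma)\Big|\sum_sv_s\Big|.
\end{equation}
This is clear if $v$ does not change sign. Otherwise, replacing $v$ by $-v$ if needed, write $v=\alpha b-\alpha'b'$ with $\alpha\ge\alpha'>0$ and disjointly supported $b,b'\in\Delta(\calS)$. Observability gives $\sum_o\min\{Ob(o),Ob'(o)\}\le1-\gamma$. Hence
\[
\|Ov\|_1=\alpha+\alpha'-2\sum_o\min\{\alpha Ob(o),\alpha'Ob'(o)\}\ge\|v\|_1-2\alpha(1-\gamma).
\]
Since $2\alpha=\|v\|_1+|\sum_sv_s|$, this proves \eqref{eq:signed}.

Next, take $w\in\Delta(\calS)$ and number the states so that $w_1\ge w_2\ge\cdots$. With independent uniform signs $\sigma_j$, put $v_{2j-1}=\sigma_jw_{2j-1}$ and $v_{2j}=-\sigma_jw_{2j}$. If $|\calS|$ is odd, the missing last term is zero. Then $\|v\|_1=1$ and $|\sum_sv_s|\le\sum_j(w_{2j-1}-w_{2j})\le w_1$. Because $O$ is nonnegative,
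\[
\E\big[(Ov)(o)^2\big]=\sum_j\big(w_{2j-1}O(o\mid 2j-1)-w_{2j}O(o\mid 2j)\big)^2\le\sum_sw_s^2O(o\mid s)^2.
\]
Taking expectations in \eqref{eq:signed} and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:square}
\sum_o\Big(\sum_sw_s^2O(o\mid s)^2\Big)^{1/2}+(1-\gamma)\max_sw_s\ge\gamma.
\end{equation}

The left side of \eqref{eq:square} is the maximum of
\[
\sum_sw_s\Big[\sum_oO(o\mid s)u_s(o)+(1-\gamma)\eta(s)\Big]
\]
over $\eta\in\Delta(\calS)$ and $u\ge0$ with $\sum_su_s(o)^2\le1$ for all $o$. This expression is bilinear in $w$ and $(u,\eta)$, and both domains are compact and convex. By the minimax theorem, one pair $(u,\eta)$ makes it at least $\gamma$ for every $w$. Taking $w$ to be a point mass gives \eqref{eq:weights}.
\end{proof}

The next inequality is the reason that the additional factor $\gamma_{\min}$ occurs only once.

\begin{lemma}\label{lem:product}
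Let $G_1,\dots,G_N:[0,1]\to[0,1]$ be nonincreasing, with $\int_0^1G_i\ge b_i>0$. Then
\[
\int_0^1x\prod_iG_i(x)\,dx\ge\frac1{267}\Big(\min_ib_i\Big)\prod_ib_i.
\]
\end{lemma}
\begin{proof}
Let $M=1/\min_ib_i\ge1$ and $g_i=G_i/\int_0^1G_i$. Each $g_i$ is a nonincreasing probability density bounded by $M$, and $G_i\ge b_ig_i$. It suffices to show that $I=\int_0^1x\prod_ig_i(x)\,dx$ is at least $1/(267M)$. Define
\[
F_-(x)=\sum_i(1-g_i(x))_+,\qquad F_+(x)=\sum_i(g_i(x)-1)_+,\qquad \Phi(x)=\prod_i\max\{g_i(x),1\}.
\]
The function $F_-$ is nondecreasing, $F_-(0)=0$, and $\prod_ig_i\ge(1-F_-)\Phi$. With $x_0=\sup\{x\in[0,1/2]:F_-(x)\le1/2\}$, we therefore have
\begin{equation}\label{eq:half}
I\ge\frac12\int_0^{x_0}x\,\Phi(x)\,dx.
\end{equation}
If $x_0=1/2$, then $\Phi\ge1$ gives $I\ge1/16$, and we are done.

Suppose that $x_0<1/2$, and let $z\in(x_0,1/2]$. For every $i$,
\[
\int_0^z(g_i-1)_+\ge\int_0^z(g_i-1)=\int_z^1(1-g_i)\ge(1-z)(1-g_i(z)).
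\]
The left side is nonnegative, so it also dominates the positive part of the right side. Summing over $i$ gives $\int_0^zF_+\ge(1-z)F_-(z)\ge1/4$. Letting $z\downarrow x_0$,
\begin{equation}\label{eq:surplus}
\int_0^{x_0}F_+(x)\,dx\ge\frac14.
\end{equation}

Fix $x$, and put $a_i=(g_i(x)-1)_+\in[0,M]$ and $y=F_+(x)(\ln2)/M$. Expanding the products, and using $M\ge1$ and $1+t\ge2^t$ on $[0,1]$, we get
\[
\Phi(x)\ge\prod_i(1+a_i)-1\ge M\Big[\prod_i\Big(1+\frac{a_i}M\Big)-1\Big]\ge M(e^y-1).
\]
For every $k>0$ we have $y\le k(e^y-1)+(\ln(1/k))_+$. For $k\ge1$ this follows from $y\le e^y-1$, and for $k<1$ from $ke^y\ge1+y+\ln k$. Taking $k=\lambda x$ with $\lambda>0$ yields
\[
\frac{\ln2}{M}F_+(x)\le\frac\lambda M\,x\,\Phi(x)+\Big(\ln\frac1{\lambda x}\Big)_+.
\]
The last term has integral $1/\lambda$ over $(0,\infty)$. By \eqref{eq:surplus},
\[
\frac{\ln2}{4M}\le\frac\lambda M\int_0^{x_0}x\,\Phi(x)\,dx+\frac1\lambda.
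\]
Choosing $\lambda=8M/\ln2$ and applying \eqref{eq:half} gives $I\ge(\ln2)^2/(128M)\ge1/(267M)$.
\end{proof}

\subsection{Main Results}
We begin with a single step.

\begin{theorem}\label{thm:decode}
Let Assumptions~\ref{ass:obs} and~\ref{ass:ind} hold, and let $f:\calS\to\calA$ be arbitrary. In every state $s$, the probability that the joint action equals $f(s)$ is at least
\begin{enumerate}
\item[(a)] $1-4D$ under the race rule;
\item[(b)] $\Gamma/320$ under the race rule with override;
\item[(c)] $\beta_{\min}B/(9000(1+D))$ under the threshold rule with override.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $s$, and let $U_i=u_s^i(o^i)\in[0,1]$ and $m_i=\E U_i$. The variables $U_i$ are independent by Assumption~\ref{ass:ind}. By \eqref{eq:weights},
\begin{equation}\label{eq:means}
m_i\ge\gamma_i-(1-\gamma_i)\eta^i(s),\qquad 1-m_i\le2(1-\gamma_i).
\end{equation}

(a) Let $p_{\rm race}$ be the probability that all members select $s$ in the race. Condition on $E_s=\tau$ and on observations for which all $U_i$ are positive. All members select $s$ if $E_t>\tau\max_iu_t^i(o^i)^2/U_i^2$ for every $t\ne s$. Bounding the maximum by the sum shows that this has probability at least $\prod_i\exp(-\tau(U_i^{-2}-1))$. We interpret a factor as zero when $U_i=0$. Then
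\begin{equation}\label{eq:race}
p_{\rm race}\ge\int_0^\infty e^{-\tau}\prod_i\E\Big[e^{-\tau(U_i^{-2}-1)}\Big]\,d\tau
=\E\Big[\frac1{1+\sum_i(U_i^{-2}-1)}\Big].
\end{equation}
The last expression is at least $\E\prod_iU_i^2\ge1-2\sum_i(1-m_i)\ge1-4D$.

(b) For either choice of $c_i$ in \eqref{eq:heavy}, we have $|\mathcal T|\le4\sum_i(1/c_i-1)\le4/\prod_ic_i$. If $s\in\mathcal T$, the override alone therefore succeeds with probability at least $\prod_ic_i/320$. This proves both (b) and (c) for such states. From now on $s\notin\mathcal T$, so that $\sum_i\zeta_i(s)\le1/4$.

In \eqref{eq:race}, substitute
\[
x=\int_0^\tau\frac{e^{-t}}{\sqrt{\pi t}}\,dt\in(0,1),\qquad G_i(x)=\E\Big[e^{-\tau(U_i^{-2}-1)}\Big].
\]
Each $G_i$ is nonincreasing with values in $[0,1]$, and by \eqref{eq:means},
\[
\int_0^1G_i(x)\,dx=\E\int_0^\infty\frac{e^{-\tau/U_i^2}}{\sqrt{\pi\tau}}\,d\tau=m_i\ge\gamma_i(1-\zeta_i(s)).
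\]
Moreover, $e^{-\tau}d\tau=\sqrt{\pi\tau}\,dx$, and $x\le2\sqrt{\tau/\pi}$ implies $\sqrt{\pi\tau}\ge\pi x/2$. Lemma~\ref{lem:product} gives
\[
p_{\rm race}\ge\frac\pi2\int_0^1x\prod_iG_i(x)\,dx\ge\frac{\pi}{534}\Big(\frac34\Big)^2\Gamma\ge\frac{\Gamma}{303}.
\]
The race is run with probability at least $79/80$, which proves (b).

(c) Let $p_{\rm thr}$ be the success probability of the threshold rule. Let $\mathcal E$ be the event that no set $C^i$ contains a state other than $s$. Given the observations, $\mathcal E$ is independent of $X_s$, and its probability is
\[
\prod_{t\ne s}\Big(1-\varepsilon\max_iu_t^i(o^i)^2\Big)
\ge\prod_i\prod_{t\ne s}\big(1-\varepsilon u_t^i(o^i)^2\big)
\ge\prod_i\big(1-\varepsilon(1-U_i^2)\big)\ge\prod_iW_i,
\]
where $W_i=1-2\varepsilon(1-U_i)\in[0,1]$.

Suppose that $\mathcal E$ holds and $X_s=\varepsilon x^2$ with $x\in(0,1)$. Member $i$ plays $f^i(s)$ if $x<U_i$, and plays uniformly otherwise. Writing $\alpha_i=1/A_i$, we obtain
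\[
p_{\rm thr}\ge2\varepsilon\int_0^1x\prod_iG_i(x)\,dx,\qquad
G_i(x)=\E\big[W_i\big(\alpha_i+(1-\alpha_i)\ind\{x<U_i\}\big)\big].
\]
These functions are again nonincreasing with values in $[0,1]$. The integral of $G_i$ is $\E[W_i(\alpha_i+(1-\alpha_i)U_i)]$. The two factors are nondecreasing affine functions of $U_i$, so their covariance is nonnegative. By \eqref{eq:means} and the identity $(1-\alpha_i)(1-\gamma_i)=1-\beta_i$,
\[
\int_0^1G_i\ge\big(1-4\varepsilon(1-\gamma_i)\big)\beta_i\big(1-\zeta_i(s)\big)\ge\beta_i(1-\theta_i),
\qquad\theta_i=4\varepsilon(1-\gamma_i)+\zeta_i(s).
\]
Since $\sum_i\theta_i\le1/2$, Lemma~\ref{lem:product} gives
\[
p_{\rm thr}\ge\frac{2\varepsilon}{267}\cdot\frac{\beta_{\min}B}{4}=\frac{\beta_{\min}B}{8544(1+D)}.
\]
Multiplying by $79/80$ proves (c).
\end{proof}

We now compare the team with the manager over the whole horizon.

\begin{theorem}\label{thm:ratio}
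Let $N\ge2$, $H\ge2$, $n\ge1$, and $\boldsymbol\gamma\in(0,1]^N$. Over teams satisfying Assumptions~\ref{ass:obs} and~\ref{ass:ind}, with finite action sets of unrestricted size,
\begin{equation}\label{eq:ratio}
\Big(\frac\Gamma{320}\Big)^{H-1}\le R(\boldsymbol\gamma)\le(32\,\Gamma)^{H-1}.
\end{equation}
For any prescribed numbers of actions $A_1,\dots,A_N$,
\begin{equation}\label{eq:ratioA}
\Big(\frac{\beta_{\min}B}{9000(1+D)}\Big)^{H-1}\le R(\boldsymbol\gamma,\boldsymbol A)\le B^{H-1}.
\end{equation}
The left inequalities remain true with $\Vloc$ in place of $V^{(n)}$. The right inequalities remain true when the infima are restricted to jointly revealing teams of rank two.
\end{theorem}
\begin{proof}
Use a rule from Theorem~\ref{thm:decode} whose guarantee is $\kappa\ge0$. Let $d_h$ be the law of $s_h$ under the policy of Section~III, and let $d_h^\star$ be its law under the MDP policy $(f_h)$. The seed is fresh at each step, so
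\[
d_{h+1}(s')\ge\kappa\sum_sd_h(s)P(s'\mid s,f_h(s)).
\]
By induction, $d_h\ge\kappa^{h-1}d_h^\star$. The seeded policy is a mixture of deterministic memoryless local policies. Hence
\begin{equation}\label{eq:dynamic}
\Vloc\ge\sum_{h=1}^H\kappa^{h-1}\rho_h,\qquad\rho_h=\sum_sd_h^\star(s)\bar r_h(s)\in[0,1].
\end{equation}
Since $\sum_h\rho_h=\Vmdp\ge\Vman$, we have $\Vloc\ge\kappa^{H-1}\Vman$. Parts (b) and (c) of Theorem~\ref{thm:decode} give the left inequalities. The right inequalities are proved in the Appendix.
\end{proof}

In particular, if $\gamma_i=\gamma$ for all $i$, the fraction retained per step is $\Theta(\gamma^{N+1})$, uniformly in $N$ and $\gamma$. If also $A_i=A$ for all $i$, then for fixed $\gamma$ and $A$,
\[
\lim_{N\to\infty}R(\boldsymbol\gamma,\boldsymbol A)^{1/(N(H-1))}=\gamma+\frac{1-\gamma}A.
\]

The constants in \eqref{eq:ratio} apply at each step, so that estimate is uninformative for nearly perfect sensors. The next theorem covers this regime.

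\begin{theorem}\label{thm:gap}
Let $N\ge2$, $H\ge2$, and $n\ge1$. Over teams satisfying Assumptions~\ref{ass:obs} and~\ref{ass:ind},
\[
\frac H6\min\{1,(H-1)D\}\le\sup\big(\Vman-V^{(n)}\big)\le2H\min\{1,(H-1)D\}.
\]
The right inequality remains true with $\Vloc$ in place of $V^{(n)}$. The left inequality remains true for jointly revealing teams of rank two with two actions per member.
\end{theorem}
\begin{proof}
Apply \eqref{eq:dynamic} with $\kappa=(1-4D)_+$. Then
\[
\Vman-\Vloc\le\sum_{h=1}^H(1-\kappa^{h-1})\le\sum_{h=1}^H4D(h-1)=2H(H-1)D.
\]
The gap is also at most $H$, which proves the right inequality. The left inequality is proved in the Appendix.
\end{proof}

\begin{remark}
If some $\gamma_i<1$, there are teams satisfying all the assumptions of \cite{ren} in which no admissible policy attains the manager's value. The member--manager equivalence behind \cite[Theorem~1]{ren} thus fails even for an exactly known model with no exploration bonus. Our hard instances also constrain every learner. In any guarantee of the form $\Vman-V^{\pi}\le\epsilon+(\text{delay term})$ that is valid for all $\epsilon>0$, the right side must be at least $\frac H6\min\{1,(H-1)D\}$, even for $n=1$ and $d=2$. For fixed $\boldsymbol\gamma$ with $D>0$, the delay term in \cite[Theorem~2]{ren} therefore cannot be made $o(H)$. This conclusion concerns the centralized benchmark. It does not restrict learning guarantees relative to $V^{(n)}$.
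\end{remark}

\section{Illustrative Examples}
The first example shows that the gap appears in a very small model. Two members operate a combination lock with eight states $(\ell,w,z)\in\{0,1\}^3$. The bits $w$ and $z$ are redrawn uniformly at each step. The flag $\ell$ starts at one and is paid as the reward. It becomes zero permanently unless both members play $w\oplus z$. Member~1 sees $(\ell,w)$ and member~2 sees $(\ell,z)$. Independently, each also sees the whole state with probability $\gamma<1$.

The manager knows the state and earns $H$. Member~1 is correct with probability at most $(1+\gamma)/2$ at each step, whatever it knows about the past. By Lemma~\ref{lem:lock} below, the team has rank two, satisfies both assumptions, and has $V^{(n)}\le2/(1-\gamma)$. For $\gamma=0.9$, it earns at most $20$ over any horizon.

The second example shows why the members should correlate their estimates. The state is uniform on $[q]$. Each member independently receives a list containing the state, at a random position, and $k-1$ uniform decoys. These sensors are $1/(4\sqrt k)$-observable by Lemma~\ref{lem:list}. If the members sample independently from their posteriors, the probability that all are correct tends to $k^{-N}$ as $q\to\infty$. If each picks the smallest entry of its list, all are correct whenever the state is smaller than all $N(k-1)$ decoys. This probability tends to $1/(1+N(k-1))$, although each member's own accuracy still tends to $1/k$.

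\section{Concluding Remarks}
For finite teams with individually observable and conditionally independent sensors, we determined the worst-case fraction of the manager's value retained per step, and the worst-case additive loss, up to universal constants. At this precision, sharing with any positive delay is worth no more than having no communication at all. Neither rank-two dynamics nor a perfect joint sensor changes the answer. For prescribed action sets we obtained the exact exponential rate in the team size, but the two sides of \eqref{eq:ratioA} still differ by a factor $O((1+D)/\beta_{\min})$ per step. Closing this gap remains open.

\section{Appendix}
\subsection{From Guessing Games to Rank-Two Teams}
A \emph{guessing game} consists of a uniform variable $x$ on a finite set $\calX$, conditionally independent signals $y^i\sim Q^i(\cdot\mid x)$, and a target $f:\calX\to\calA$. Its value $p$ is the maximum, over maps $g^1,\dots,g^N$, of
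\[
\Prob\big(g^i(y^i)=f^i(x)\text{ for all }i\big).
\]
We call the game \emph{admissible} if $(y^1,\dots,y^N)$ determines $x$ and
\begin{equation}\label{eq:strong}
\|Q^iv\|_1\ge\gamma_i\|v\|_1\qquad\text{for all }v\in\mathbb R^{\calX}\text{ and }i\in[N].
\end{equation}

Two facts about \eqref{eq:strong} will be used. First, it passes from the blocks of a block-diagonal kernel to the whole kernel. Second, let $e^i$ equal $x$ with probability $\gamma_i$ and an erasure symbol otherwise, where the erasures are independent of everything else. Any signal consisting of $e^i$ and a function of $x$ satisfies \eqref{eq:strong}, because its unerased outputs alone contribute $\gamma_i\|v\|_1$.

\begin{lemma}\label{lem:lock}
Every admissible game of value $p$ yields a jointly revealing rank-two team, with the same action sets, that satisfies Assumptions~\ref{ass:obs} and~\ref{ass:ind}. For every $n\ge1$, one choice of rewards gives $\Vman=1$ and $V^{(n)}\le p^{H-1}$. Another gives $\Vman=H$ and $V^{(n)}\le\sum_{h=1}^Hp^{h-1}$.
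\end{lemma}
\begin{proof}
Let $s_h=(\ell_h,x_h)\in\{0,1\}\times\calX$, where the $x_h$ are independent and uniform. Let $\ell_1=1$ and
\[
\ell_{h+1}=\chi(s_h,a_h)=\ell_h\ind\{a_h=f(x_h)\}.
\]
Member $i$ observes $(\ell_h,y_h^i)$, where the signals are generated from $x_h$ as in the game. Its kernel has two diagonal blocks equal to $Q^i$. Thus both assumptions hold, and the team is jointly revealing. A rank-two factorization is
\[
\omega(\ell',x')=|\calX|^{-1}(\ell',\,1-\ell')^\top,\qquad\psi(s,a)=(\chi(s,a),\,1-\chi(s,a))^\top.
\]

The manager knows $x_h$ and keeps $\ell_h=1$ throughout. Now fix a deterministic policy with delay $n\ge1$, and condition on all states, observations, and actions before step $h$. This determines $\ell_h$ and makes each $a_h^i$ a function of $y_h^i$ alone. The variables $(x_h,y_h^1,\dots,y_h^N)$ are independent of the conditioning. Therefore $\E\ell_{h+1}\le p\,\E\ell_h$, and $\E\ell_h\le p^{h-1}$. The first claim follows by paying $\ell_H$ at the last step only, and the second by paying $\ell_h$ at every step.
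\end{proof}

The \emph{list sensor} of length $k$ on $\mathbb Z_q$ maps $w$ to a vector $Y\in\mathbb Z_q^k$. It places $w$ at a uniform position $J\in[k]$ and fills the other positions independently and uniformly.

\begin{lemma}\label{lem:list}
The kernel $Q$ of the list sensor satisfies $\|Qv\|_1\ge\|v\|_1/(4\sqrt k)$ for every $v\in\mathbb R^{\mathbb Z_q}$.
\end{lemma}
\begin{proof}
We have $(Qv)(y)=k^{-1}q^{1-k}\sum_jv(y_j)$. Let $Z_1,\dots,Z_k$ be the values of $v$ at independent uniform points, and let $T=\sum_jZ_j$. Then $\|Qv\|_1=(q/k)\E|T|$ and $\|v\|_1=q\,\E|Z_1|$.

Let $Z_j'$ be independent copies of the $Z_j$, and let $\sigma_j$ be independent uniform signs. The sharp Khintchine inequality \cite{szarek} gives $\E|\sum_j\sigma_j|\ge\sqrt{k/2}$. By symmetrization and Jensen's inequality,
\[
2\E|T|\ge\E\Big|\sum_j\sigma_j|Z_j-Z_j'|\Big|\ge\E|Z_1-Z_1'|\;\E\Big|\sum_j\sigma_j\Big|\ge\sqrt{k/2}\;\E|Z_1-\E Z_1|.
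\]
Also $\E|T|\ge k|\E Z_1|$. Hence $\E|Z_1|\le(2\sqrt{2/k}+1/k)\E|T|\le(4/\sqrt k)\E|T|$, which is the claim.
\end{proof}

\subsection{Proof of the Right Inequality in \eqref{eq:ratio}}
Number the members so that $\gamma_1=\gamma_{\min}$. Put $k=\lfloor1/(16\gamma_1^2)\rfloor$ if $\gamma_1\le1/4$, and $k=1$ otherwise. In both cases $1/k\le32\gamma_1^2$. The list sensor of length $k$ satisfies \eqref{eq:strong} with constant $\gamma_1$. This follows from Lemma~\ref{lem:list} in the first case, and the sensor is noiseless in the second.

Let $x=(w,z)\in\mathbb Z_q^2$, $\calA^i=\mathbb Z_q$, and $f^i(x)=w$ for all $i$. With $Y$ the list generated from $w$, the signals are
\[
y^1=(z,Y),\qquad y^2=(w+z,e^2),\qquad y^j=e^j\quad(j\ge3).
\]
The first two signals determine $x$. The two facts about \eqref{eq:strong} then show that the game is admissible.

If $e^j$ is erased for some $j\ge2$, the signal of member $j$ is independent of $w$. So the probability that some member is erased and the team succeeds is at most $(N-1)/q$. The event that no member is erased has probability $\prod_{j\ge2}\gamma_j$ and is independent of $(x,y^1)$. The vector $Y$ is uniform on $\mathbb Z_q^k$, and $J$ is independent of $(z,Y)$. When the entries of $Y$ are distinct, member~1 therefore guesses $w=Y_J$ with probability at most $1/k$. A repeated entry has probability at most $k^2/q$. Altogether,
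\[
p\le\frac1k\prod_{j\ge2}\gamma_j+\frac{k^2+N}q\le32\,\Gamma+\frac{k^2+N}q.
\]
Applying Lemma~\ref{lem:lock} and letting $q\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of the Right Inequality in \eqref{eq:ratioA}}
Let $x=(w,z)\in[q]^2$. We choose $f$ to be balanced on all rectangles, as in the random construction of two-source extractors \cite{chor}. Specifically, we require
\begin{equation}\label{eq:table}
\Big|\,\#\{x\in I_1\times I_2:f(x)=a\}-\frac{|I_1||I_2|}{|\calA|}\Big|\le q^{3/2}
\qquad\text{for all }I_1,I_2\subseteq[q],\ a\in\calA.
\end{equation}
For a uniformly random $f$, Hoeffding's inequality shows that each of these $4^q|\calA|$ conditions fails with probability at most $2e^{-2q}$. Since $4<e^2$, a suitable $f$ exists for all large $q$. The signals
\[
y^1=(w,e^1),\qquad y^2=(z,e^2),\qquad y^j=e^j\quad(j\ge3)
\]
define an admissible game.

Fix the members' guessing maps, and condition on the set $K$ of erased members. When erased, member~1 plays a function of $w$, member~2 plays a function of $z$, and every other member plays a constant. Thus $[q]^2$ splits into at most $A_1A_2\le|\calA|$ rectangles on which the erased members' actions are constant. On each rectangle, success requires $f(x)$ to lie in a fixed set of $|\calA|/\prod_{i\in K}A_i$ joint actions. By \eqref{eq:table},
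\[
\Prob(\text{success}\mid K)\le\prod_{i\in K}\frac1{A_i}+\frac{|\calA|^2}{\sqrt q}.
\]
Member $i$ belongs to $K$ independently with probability $1-\gamma_i$. Averaging over $K$ gives
\begin{equation}\label{eq:erasurevalue}
p\le B+\frac{|\calA|^2}{\sqrt q}.
\end{equation}
Applying Lemma~\ref{lem:lock} and letting $q\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of the Left Inequality in Theorem~\ref{thm:gap}}
Take $A_i=2$ for all $i$, so that $B=\prod_i(1-(1-\gamma_i)/2)\le e^{-D/2}$. Use \eqref{eq:erasurevalue} with the second choice of rewards in Lemma~\ref{lem:lock}, and let $q\to\infty$. This gives
\[
\sup\big(\Vman-V^{(n)}\big)\ge\sum_{j=0}^{H-1}\big(1-e^{-jD/2}\big)
\ge\frac H2\big(1-e^{-(H-1)D/2}\big)\ge\frac H6\min\{1,(H-1)D\}.
\]
The last two steps use the concavity of $t\mapsto1-e^{-t}$ and the bound $1-e^{-1/2}\ge1/3$. \hfill$\square$

\end{document}
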